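# $\mathcal H$-Consistency Bounds for Bounded Hypothesis Sets: Geometric Characterization and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao, Mohri, and Zhong [2023b] asked for general tools that decide when a surrogate loss admits an $\mathcal H$-consistency bound, in particular for bounded hypothesis sets. We answer this question for all closed, bounded, convex hypothesis sets containing zero and all *regular* losses, a family of smooth convex losses that includes cross-entropy. The answer does not depend on the loss. A vanishing bound without a surrogate minimizability gap exists exactly when the hypothesis set is uniformly smooth across ties between top scores. The optimal bound is then given, up to constants, by the corresponding modulus of smoothness. The usual bounds with gaps are a special case.

It follows that cross-entropy has no universal growth rate on bounded sets: every exponent in $(0,\frac12]$ occurs for linear models. For networks with free normalized features, the criterion singles out the spectral norm among convex constraints on the last layer. For Frobenius and cosine heads with $n$ classes, we determine up to universal constants the logit scale needed for excess error $\delta$. It is $\delta^{-1}\log(2n\delta^2)$ when $\delta\ge n^{-1/2}$.

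## 1 Introduction

Classifiers are trained with a surrogate loss and evaluated with the zero-one loss. Classical consistency theory relates the two when the learner may use any measurable function [Zhang, 2004, Bartlett et al., 2006, Tewari and Bartlett, 2007]. The $\mathcal H$-consistency bounds of Awasthi et al. [2022a,b] relate them for a given hypothesis set $\mathcal H$.

Most multi-class bounds of this kind assume that $\mathcal H$ is *complete*, meaning that its scores range over the whole real line. Norm constraints, regularization and feature normalization all lead to bounded sets instead. Which bounded sets admit an $\mathcal H$-consistency bound? How fast can the bound vanish? When can the surrogate minimizability gap be removed from it?

This paper answers the three questions for convex sets with one geometric quantity. Take a hypothesis whose top scores are tied at some inputs, and break these ties by an amount $\tau$. Let $\rho_{\mathcal H}(\tau)$ be the largest distance from the result back to $\mathcal H$. We prove that a vanishing bound with no surrogate gap exists if and only if $\rho_{\mathcal H}(\tau)=o(\tau)$. For surrogate estimation error $\epsilon$, the best such bound is of order

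$$\inf_{0<\tau\le1}\frac{\epsilon+\tau^2+\rho_{\mathcal H}(\tau)}{\tau}$$

for every regular loss. The set $\mathcal H$ need not be symmetric in the labels, and it may couple different inputs.

**Previous work.** Long and Servedio [2013] studied consistency for restricted classes in the realizable case. Ben-David et al. [2012] gave negative results for linear classes, and Kitagawa et al. [2021] studied constrained binary classification. Pires and Szepesvári [2016] computed multi-class calibration functions. Mao et al. [2023a] gave bounds for comp-sum losses on complete sets, and Mao et al. [2023b] considered scores bounded separately for each class.

Frongillo and Waggoner [2021] proved a square-root lower bound for smooth, strongly convex losses. Mao et al. [2024] proved that this rate is exact for broad families of smooth losses on complete sets. Recent multi-class bounds continue to assume completeness [Mohri and Zhong, 2026].

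Our network model is a version of the layer-peeled model of Fang et al. [2021], from whom we also take the idea of passing to a semidefinite formulation. They, and Hong and Ling [2023], showed that rare classes can merge under class imbalance. Our regular losses are close to those of Wang and Scott [2024]. The passage from a modulus of smoothness to a regret bound is modeled on the duality formula of Lindenstrauss [1963].

**Structure of this paper.** Section 2 gives the definitions, and Section 3 compares our results with earlier bounds. Section 4 contains the characterization and examples. Section 5 applies it to networks. The longer proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal X$ be the input space and $\mathcal Y=\{1,\dots,n\}$. A hypothesis maps $x$ to a score vector $h(x)\in\mathbb R^n$, and $p(x)$ is the conditional distribution of the label. For $v\in\mathbb R^n$, let $\mathsf{top}(v)$ be the set of indices of its largest coordinates, and let $\mathrm{osc}(v)=\max_y v_y-\min_y v_y$.

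Adding a constant to all scores changes nothing below. We therefore center scores by the orthogonal projection $P$ onto $E=\{v:\sum_y v_y=0\}$. On $E$, $\mathrm{osc}$ is a norm, with dual norm $\frac12\|\cdot\|_1$.

For a loss $\ell(h,x,y)=L(h(x),y)$, write $\mathcal C(v,p)=\sum_y p_yL(v,y)$ and $\mathcal R_\ell(h)=\mathbb E\,\mathcal C(h(x),p(x))$. With $\mathcal R^*_\ell(\mathcal H)=\inf_{h\in\mathcal H}\mathcal R_\ell(h)$, the *estimation error* and the *minimizability gap* are

$$\Delta_\ell(h)=\mathcal R_\ell(h)-\mathcal R_\ell^*(\mathcal H),\qquad \mathcal M_\ell(\mathcal H)=\mathcal R_\ell^*(\mathcal H)-\mathbb E\inf_{h\in\mathcal H}\mathcal C(h(x),p(x)).$$

The zero-one quantity to be bounded is

$$\mathcal E(h)=\mathbb E\Big[\max_y p_y(x)-\min_{j\in\mathsf{top}(h(x))}p_j(x)\Big].$$

When every label can be predicted at every input, this is the usual left-hand side $\Delta_{\ell_{0-1}}(h)+\mathcal M_{\ell_{0-1}}(\mathcal H)$, with ties broken in the least favorable way.

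Let $\Gamma:\mathbb R_+\to\mathbb R_+$ be continuous, concave and non-decreasing.

- $\Gamma$ is a *standard bound* if $\mathcal E(h)\le\Gamma(\Delta_\ell(h)+\mathcal M_\ell(\mathcal H))$ for all $h\in\mathcal H$ and all distributions.
- $\Gamma$ is a *gap-free bound* if $\mathcal E(h)\le\Gamma(\Delta_\ell(h))$ for all $h\in\mathcal H$ and all finitely supported distributions.
- A bound is *vanishing* if $\Gamma(0)=0$.

Finite support avoids measurability assumptions on a general $\mathcal H$. Our positive results for networks hold for all distributions.

For finite $S\subset\mathcal X$, let $\mathcal H_S\subset E^S$ be the set of restrictions to $S$. The convention on ties is immaterial when each $\mathcal H_S$ is convex and has $0$ in its interior. In that case $h$ is a limit of hypotheses without ties that realize any prescribed tie-breaking.

**Definition 1 (regular loss).** A loss is *regular* if $L\ge0$ is twice continuously differentiable, invariant under common shifts of the scores, and invariant under simultaneous permutation of scores and labels, and if for all $v$ and $y$:

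1. $\partial L(v,y)/\partial v_j>0$ for every $j\ne y$;
2. the Hessian of $L(\cdot,y)$ at $v$ is positive definite on $E$.

The logistic (cross-entropy) loss $L_{\log}(v,y)=-\log\mathrm{softmax}(v)_y$ is regular. So are the comp-sum losses $(e^{qL_{\log}}-1)/q$ for $q>0$, which include the sum exponential loss. So are the sum losses $\sum_{j\neq y}\Phi(v_y-v_j)$ with $\Phi\ge0$ of class $C^2$ and $\Phi'<0<\Phi''$.

## 3 Comparison with previous work

The closest results are Theorem 6 and Corollary 8 of Mao et al. [2023b]. They state a vanishing standard bound for the logistic loss when each score lies in $[-\Lambda,\Lambda]$. Our characterization excludes such a bound for $n\ge3$, and a small example confirms this.

Take one input, $n=3$, $\Lambda=\frac12\log2$ and $p=(\frac35,\frac25,0)$. At $v=(\Lambda,\Lambda,-\Lambda)$, the gradient of the logistic risk is

$$\mathrm{softmax}(v)-p=(-\tfrac15,0,\tfrac15).$$

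Thus $v$ minimizes the risk over the box, and both minimizability gaps are zero. Their tie-breaking rule predicts label 2, so the zero-one estimation error is $\frac15$.

The step that fails is in the proof of their Theorem 5. It varies two softmax probabilities while fixing the others, and this can leave the hypothesis set. The example does not affect their binary results or their results for complete sets.

Earlier characterizations fix the form of the hypothesis set and compute a transformation for each loss. We allow a general convex set and show that the choice of regular loss affects only the constants. We also characterize when the surrogate gap can be removed.

## 4 Convex hypothesis sets

We call $\mathcal H$ *admissible with radius $R$* if it is convex, contains $0$, has closed restrictions $\mathcal H_S$, and satisfies $\mathrm{osc}(h(x))\le R$ for all $h$ and $x$. Distances in $E^S$ refer to the norm $\max_{x\in S}\mathrm{osc}(h(x))$.

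**Definition 2 (tie modulus).** A *tie direction* at $h\in\mathcal H_S$ is a map $d(x)=e_{a(x)}-e_{b(x)}$ with $a(x),b(x)\in\mathsf{top}(h(x))$. The choice $a(x)=b(x)$ is allowed. The *tie modulus* is

$$\rho_{\mathcal H}(\tau)=\sup\big\{\mathrm{dist}(h+\tau d,\mathcal H_S):\ S\text{ finite},\ h\in\mathcal H_S,\ d\text{ a tie direction at }h\big\}.$$

The function $\rho_{\mathcal H}$ is convex and vanishes at $0$. For such a function $\rho$, define

$$\Gamma_\rho(\epsilon)=\inf_{0<\tau\le1}\frac{\epsilon+\tau^2+\rho(\tau)}{\tau}.$$

This function is continuous, concave and non-decreasing, and $\Gamma_\rho(0)=\lim_{\tau\downarrow0}\rho(\tau)/\tau$.

### 4.1 $\mathcal H$-consistency bounds

**Theorem 3 (characterization and optimal bound).** *Let $\ell$ be regular and let $\mathcal H$ be admissible with radius $R$. Put $\rho=\rho_{\mathcal H}$. Then a vanishing gap-free bound exists if and only if $\rho(\tau)=o(\tau)$ as $\tau\to0$. More precisely, there is a constant $C$ depending only on $\ell$, $n$ and $R$ such that:*

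1. *Every gap-free bound $\Gamma$ satisfies $\Gamma\ge\Gamma_\rho/C$ on $[0,1]$.*
2. *If $\rho(\tau)=o(\tau)$, then $C\,\Gamma_\rho$ is a gap-free bound. For the logistic loss one then has, independently of $n$ and $R$,*

$$\mathcal E(h)\le\inf_{\tau>0}\frac{\Delta_\ell(h)+\tau^2/2+\rho(\tau)}{\tau}.\tag{1}$$

So if one regular loss admits a vanishing gap-free bound on $\mathcal H$, all of them do, and their optimal bounds agree up to constants.

The modulus examines only exact ties, whereas a hypothesis can be wrong by a large margin. The following lemma closes this gap: smoothness across ties forces structure on the whole set.

**Lemma 4 (from ties to all predictions).** *Let $\mathcal H$ be admissible with $\rho_{\mathcal H}(\tau)=o(\tau)$. Let $S$ be finite and $h\in\mathcal H_S$.*

1. *The origin is interior to $\mathcal H_S$. Every outer normal $\nu$ to $\mathcal H_S$ at $h$ satisfies $\mathsf{top}(h(x))\subset\mathsf{top}(\nu(x))$ for all $x$.*
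2. *Let $u\in E^S$. Suppose that, for all $x$ and $\theta\in(0,1)$, the negative coordinates of $u(x)$ lie in $\mathsf{top}(h(x)+\theta u(x))$. Then $h+u\in\mathcal H_S$.*
3. *Let $d(x)=e_{i(x)}-e_{j(x)}$, where $j(x)\in\mathsf{top}(h(x))$ and $i(x)$ is arbitrary. Then $\mathrm{dist}(h+\tau d,\mathcal H_S)\le\rho_{\mathcal H}(\tau)$ for all $\tau>0$.*

The proofs of both results are in Appendix A.

### 4.2 Extension to bounds with minimizability gaps

For standard bounds, only the score sets $K_x=\{h(x):h\in\mathcal H\}$ need to be convex. We view each $K_x$ as a hypothesis set on one input.

**Corollary 5 (characterization of standard bounds).** *Let $\ell$ be regular, and suppose that every $K_x$ is admissible with radius $R$. Then Theorem 3 holds for standard bounds, with $\rho=\sup_x\rho_{K_x}$ and with $\Delta_\ell(h)+\mathcal M_\ell(\mathcal H)$ in place of $\Delta_\ell(h)$.*

*Proof.* A function $\Gamma$ is a standard bound if and only if it is a gap-free bound for every $K_x$. One direction follows by taking distributions on one input, and the other by Jensen's inequality. The same argument shows that this is equivalent to being a gap-free bound for $\prod_xK_x$. This product is admissible and has modulus $\sup_x\rho_{K_x}$. ∎

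**A. Example: Euclidean constraints.** Let $K$ be the Euclidean ball of radius $r$ in $E$. A tie direction $d$ at $v$ is orthogonal to $v$, so $\|v+\tau d\|_2\le r+\tau^2/r$. Hence $\rho_K(\tau)\le\sqrt2\,\tau^2/r$, and (1) gives the logistic bound

$$\Gamma(\epsilon)=\sqrt{(2+4\sqrt2/r)\,\epsilon}.\tag{2}$$

For linear models $Wx+b$ with $\|W\|_F\le\Lambda$ and $\|b\|_2\le r$, each $K_x$ is a ball of radius at least $r$. Thus (2) is a standard bound for these models, independent of the number of classes.

**B. Example: separate constraints for each class.** Scores in $[-\Lambda,\Lambda]^n$ give $K=\{v\in E:\mathrm{osc}(v)\le2\Lambda\}$. For $n\ge3$, breaking the tie in $(\Lambda,\Lambda,-\Lambda,\dots,-\Lambda)$ shows that $\rho_K(\tau)\ge\tau$. No regular loss admits a vanishing bound. For $n=2$, the only tied point is the origin, so $\rho_K$ vanishes near $0$ and the rate is $\sqrt\epsilon$.

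**C. Example: pairwise constraints.** Intermediate moduli give intermediate rates.

**Theorem 6 (all growth exponents occur).** *Let $n\ge3$ and $1<q\le2$, and let the inputs have unit Euclidean norm. Consider the linear models $h(x)_y=w_y\cdot x$ with $\sum_{a<b}\|w_a-w_b\|_2^q\le1$. For every regular loss, the optimal standard bound is of order $\epsilon^{1-1/q}$ on $[0,1]$.*

*Proof.* Each $K_x$ is the unit ball $K$ of the norm $N(v)=(\sum_{a<b}|v_a-v_b|^q)^{1/q}$. Indeed, any $v\in K$ is reached by $w_y=v_yx$.

Let $v\in K$ and let $d=e_a-e_b\neq0$ be a tie direction. By symmetry, $N(v+\tau d)=N(v-\tau d)$. The scalar inequality $|\alpha+\beta|^q+|\alpha-\beta|^q\le2|\alpha|^q+2|\beta|^q$ then gives

$$N(v+\tau d)^q\le1+\tau^qN(d)^q.$$

Conversely, since $n\ge3$, there is a tied $v$ with $N(v)=1$. The pair $(a,b)$ contributes $(2\tau)^q$ to $N(v+\tau d)^q$. By convexity, the sum of the other terms does not decrease. Thus $N(v+\tau d)^q\ge1+(2\tau)^q$.

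Therefore $\rho_K(\tau)\asymp\tau^q$ on $(0,1]$, and Corollary 5 applies. ∎

The square-root rate of Mao et al. [2024] therefore depends on completeness, even for cross-entropy.

## 5 Networks with normalized features

Let $\mathcal X$ be infinite, with measurable points. Let $\Theta$ be a compact convex set of pairs $(G,b)$, where $G$ is a positive semidefinite $n\times n$ matrix and $b\in\mathbb R^n$. Assume that $b=0$ for some pair. For a width $D\ge n$, define

$$\mathcal H_\Theta=\{x\mapsto Wz(x)+b:\ W\in\mathbb R^{n\times D},\ (WW^\top,b)\in\Theta,\ z\text{ measurable},\ \|z(x)\|_2\le1\}.$$

This models a fully expressive backbone followed by normalization and a constrained linear head. Since $PW$ has a kernel, requiring $\|z(x)\|_2=1$ gives the same centered scores. The model covers Frobenius, spectral and Schatten-$q$ constraints ($q\geq2$), as well as cosine heads, whose rows have a fixed norm.

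A head $\theta=(G,b)$ produces centered scores in an ellipsoid $K_\theta\subset E$, whose support function is

$$\nu\mapsto\nu\cdot b+\sqrt{\nu^\top G\nu}.$$

Thus $\mathcal H_\Theta$ consists of the measurable maps whose range lies in a single $K_\theta$. The support function is continuous and concave in $\theta$, so $\mathcal H_\Theta$ is admissible.

### 5.1 $\mathcal H$-consistency bounds

**Theorem 7 (characterization for networks).** *Let $\ell$ be regular. Assume that $n\ge4$, or that $n=3$ and all biases are zero. Then $\mathcal H_\Theta$ admits a vanishing gap-free bound if and only if some $K_\theta$ is a Euclidean ball of radius $r>0$, centered at $0$, that contains all the other $K_{\theta'}$.*

*In that case, the optimal bound is of order $\sqrt\epsilon$ near zero and holds for all distributions. For the logistic loss, (2) is such a bound.*

The condition says that $\mathcal H_\Theta$ has the same centered scores as the bias-free networks with $\|W\|_{\rm op}\le r$. The proof is in Appendix B.

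**Examples.** A Schatten-$q$ ball of radius $r$ with $q<\infty$ fails the condition. Rank-one heads reach scores of norm $r$, whereas any ball $K_\theta$ has radius at most $r(n-1)^{-1/q}$. For $n\ge4$, the spectral ball also fails once an independent bias $\|b\|_2\le B$, $B>0$, is added. In both cases every $K_x$ is a ball, so a standard square-root bound holds. Its surrogate gap cannot be removed.

### 5.2 Extension to inconsistent heads: the optimal scale

We now quantify the failure for two common bias-free heads of *scale* $s>0$:

- the *Frobenius head*, $\|W\|_F^2\le ns^2$, which is the constrained form of weight decay;
- the *cosine head*, $\|w_y\|_2=s$ for all $y$, where $1/s$ is the temperature.

Define

$$s^*(n,\delta)=\min\Big\{\frac1\delta,\sqrt n\Big\}\,\log\Big(n\delta^2+\frac1{n\delta^2}\Big).$$

**Theorem 8 (optimal scale for the logistic loss).** *Let $n\ge3$ and $\delta>0$, and consider either head with the logistic loss.*

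1. *If $s\ge6\,s^*(n,\delta)$, then $\mathcal E(h)\le\sqrt{2\Delta_\ell(h)}+\delta$ for every hypothesis and every distribution.*
2. *If $\delta\le10^{-7}$ and $s\le s^*(n,\delta)/6000$, there is a finitely supported distribution with the following property. For every risk minimizer $(W,z)$, every classifier that is a function of $z(x)$ has error at least $\delta$ above the Bayes error.*

*When $n\delta^2\ge1$, part 2 needs only $\delta\le1/15$ and $s\le s^*(n,\delta)/49$. If $n$ is also even, the classes can be taken to be balanced.*

The proof is in Appendix C. In part 2, the hypothesis set contains a Bayes classifier. Minimizing cross-entropy nevertheless discards information from the features, so retraining the head cannot repair the error.

Common rules choose $s$ proportional to $\log n$ [Zhang et al., 2019]. At such scales, the worst-case excess error stays bounded away from zero as $n$ grows. Exponential decay in $s$ begins only when $s$ is of order $\sqrt n$.

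## 6 Discussion

For a bounded convex hypothesis set, the constraint decides whether a vanishing bound exists and at what rate. Replacing one regular loss by another changes only constants. Changing the constraint can restore a bound, as Examples A and B show.

Strict monotonicity in Definition 1 matters. A loss that attains its conditional minima in a bounded region, such as the square loss, is unaffected by a large enough constraint. We do not treat such losses, non-convex losses or constrained losses.

The constant in Theorem 3 may depend on $n$ and $R$, although those in (1), (2) and Theorem 8 do not. The results of Section 5 concern population risk with a fully expressive backbone, and the lower bounds are worst-case. We have not optimized the numerical constants.

## 7 Conclusion

For bounded convex hypothesis sets and regular losses, one modulus of smoothness determines whether $\mathcal H$-consistency bounds exist and gives their optimal form, with or without the surrogate minimizability gap. It produces all growth exponents up to one half and identifies the consistent heads for normalized networks. Extending the characterization to non-convex hypothesis sets and to losses with finite minimizers remains open.

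## A Proofs for convex hypothesis sets

On $E^S$, write $\langle\nu,h\rangle=\sum_x\nu(x)\cdot h(x)$. The dual norm is $\|\nu\|_*=\sum_x\frac12\|\nu(x)\|_1$. A vector $\nu$ is an outer normal at $h$ if $\langle\nu,g-h\rangle\le0$ for all $g\in\mathcal H_S$.

### A.1 Proof of Lemma 4

*Part 1.* Let $\nu$ be an outer normal at $h$ and let $d$ be a tie direction at $h$. Then

$$\tau\langle\nu,d\rangle\le\|\nu\|_*\,\rho_{\mathcal H}(\tau)=o(\tau).$$

Apply this to $\pm d$, with $d$ supported on one input. It follows that

$$\nu(x)\text{ is constant on }\mathsf{top}(h(x)),\quad\text{for every }x.\tag{3}$$

At $h=0$, this forces $\nu=0$. Hence $0$ is an interior point.

Let $\Pi$ be the Euclidean projection onto $\mathcal H_S$. Fix $x$ and $i$, and consider the convex set $U=\{a\in E^S:\mathsf{top}(a(x))=\{i\}\}$ and the continuous function

$$\varphi(a)=\Pi(a)(x)_i-\max_{k\ne i}\Pi(a)(x)_k.$$

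Suppose $\varphi(a)=0$. Then $i$ and some $k\neq i$ both lie in $\mathsf{top}(\Pi(a)(x))$. Since $a-\Pi(a)$ is an outer normal at $\Pi(a)$, (3) gives $a(x)_i=a(x)_k$, so $a\notin U$.

Thus $\varphi$ never vanishes on $U$. It is positive at small $a\in U$, where $\Pi(a)=a$, and so it is positive on all of $U$. By continuity,

$$\mathsf{top}(a(x))\subset\mathsf{top}(\Pi(a)(x))\quad\text{for all }a\in E^S.$$

Now take $a=h+\lambda\nu$ with $\lambda>0$, so that $\Pi(a)=h$. For large $\lambda$, we also have $\mathsf{top}(a(x))\subset\mathsf{top}(\nu(x))$. Hence $\mathsf{top}(h(x))$ meets $\mathsf{top}(\nu(x))$, and (3) gives the claimed inclusion.

*Part 2.* Suppose $h+u\notin\mathcal H_S$. Then $g=h+\theta u\notin\mathcal H_S$ for some $\theta\in(0,1)$. Choose $\gamma>1$ such that $g/\gamma$ is a boundary point. Since $0$ is interior, there is an outer normal $\nu$ at that point with $\langle\nu,g/\gamma\rangle=1$.

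By part 1, $u(x)$ is negative only where $\nu(x)$ is maximal. Its coordinates sum to zero, so $\langle\nu,u\rangle\le0$. This gives $\gamma=\langle\nu,g\rangle\le\langle\nu,h\rangle\le1$, a contradiction.

*Part 3.* We modify $h$ one input at a time. Write $v=h(x)$, $i=i(x)$ and $j=j(x)$. Move $v$ with velocity $e_i-\mathbf 1_J/|J|$, where $J$ is the current set of top coordinates. Stop at time $\tau$, or as soon as $i\in J$.

The set $J$ only grows, so the path has finitely many linear pieces. Part 2 applies to each piece. After treating all inputs, we obtain $h'\in\mathcal H_S$.

Put $v'=h'(x)$ and $\zeta(x)=v+\tau(e_i-e_j)-v'$. Every coordinate that was lowered lies in $\mathsf{top}(v')$, as does $j$. Coordinate $i$ either was raised by exactly $\tau$ or lies in $\mathsf{top}(v')$. Therefore $\zeta(x)$ is supported on $\mathsf{top}(v')$.

Moreover, $\zeta(x)$ sums to zero, is non-negative outside coordinate $j$, and satisfies $\zeta(x)_j\ge-\tau$. So it is a convex combination of the vectors $\tau(e_k-e_j)$ with $k\in\mathsf{top}(v')$.

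Taking products of these weights over $x$ expresses $\zeta/\tau$ as a convex combination of tie directions at $h'$. Since $h+\tau d=h'+\zeta$ and the distance to $\mathcal H_S$ is convex, the claim follows. ∎

### A.2 Proof of Theorem 3

**Properties of the loss.** By compactness, there are $m,M,\alpha,\beta>0$ such that, whenever $\mathrm{osc}(v)\le R+2$, $u\in E$ and $j\ne y$,

$$\partial_jL(v,y)\ge m,\qquad|\nabla L(v,y)\cdot u|\le M\,\mathrm{osc}(u),$$

$$\alpha\,\mathrm{osc}(u)^2\le u^\top\nabla^2L(v,y)\,u\le\beta\,\mathrm{osc}(u)^2.$$

For $y\in\mathsf{top}(u)$, shift invariance gives

$$-\nabla L(v,y)\cdot u=\sum_{j\ne y}\partial_jL(v,y)\,(u_y-u_j)\ge m\,\mathrm{osc}(u).\tag{4}$$

So the support function of $\mathrm{conv}\{-\nabla L(v,y):y\in\mathcal Y\}\subset E$ is at least $m\,\mathrm{osc}$. Consequently,

$$\text{each }\xi\in E\text{ with }\tfrac12\|\xi\|_1\le m\text{ equals }-\nabla\mathcal C(v,p)\text{ for some probability vector }p.\tag{5}$$

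Next, suppose $v_a=v_b$ with $a\ne b$, and put $d=e_a-e_b$. Swapping $a$ and $b$ fixes $v$ and reverses $d$. Hence $\nabla L(v,y)\cdot d=0$ for $y\notin\{a,b\}$, and $\nabla L(v,b)\cdot d=-\nabla L(v,a)\cdot d$. With (4) and $\mathrm{osc}(d)=2$, we obtain

$$-\nabla\mathcal C(v,p)\cdot d=\kappa\,(p_a-p_b),\qquad\kappa=-\nabla L(v,a)\cdot d\in[2m,2M].\tag{6}$$

**Upper bound.** Fix $h$ and a distribution whose inputs lie in a finite set $S$. At each $x$, let $i$ be a most probable label and let $j$ be a least probable label in $\mathsf{top}(h(x))$. Put $d(x)=e_i-e_j$ and $t(x)=p_i(x)-p_j(x)$. Then $\mathbb E\,t=\mathcal E(h)$.

Write $v=h(x)$ and suppose $i\neq j$. The point $\bar v=v+\frac12(v_j-v_i)d$ satisfies $\bar v_i=\bar v_j$. Convexity and (6) give

$$\nabla\mathcal C(v,p)\cdot d\le\nabla\mathcal C(\bar v,p)\cdot d\le-2mt.$$

Thus, for $\tau\le1$,

$$\mathcal C(v+\tau d,p)\le\mathcal C(v,p)-2m\tau t+2\beta\tau^2.$$

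This also holds when $i=j$. By Lemma 4, some $g\in\mathcal H_S$ lies within $\rho(\tau)$ of $h+\tau d$. Since $\mathcal R_\ell(g)\ge\mathcal R_\ell^*(\mathcal H)$,

$$2m\tau\,\mathcal E(h)\le\Delta_\ell(h)+2\beta\tau^2+M\rho(\tau).$$

This proves the general upper bound.

For the logistic loss, let $\sigma=\mathrm{softmax}(v)$. When $i\ne j$, we have $\sigma_i\le\sigma_j$ and $\sigma_i\le\frac12$. For every $\tau>0$,

$$\begin{aligned}\mathcal C(v+\tau d,p)-\mathcal C(v,p)&=-\tau t+\log\big(1+\sigma_i(e^\tau-1)+\sigma_j(e^{-\tau}-1)\big)\\&\le-\tau t+\log\cosh\tau\le-\tau t+\tau^2/2.\end{aligned}\tag{7}$$

The logistic loss is 1-Lipschitz for $\mathrm{osc}$, so the same comparison gives (1).

**Lower bound.** Let $\Gamma$ be a gap-free bound and let $0<\epsilon\le1$.

*Step 1: $\Gamma(\epsilon)\ge c_1\sqrt\epsilon$.* Take one input, $h=0$ and $p=\frac1n\mathbf 1+\frac t2(e_1-e_2)$ with $0<t\le2/n$. Then $\mathcal E(0)=t$. By symmetry, $\nabla\mathcal C(0,\frac1n\mathbf 1)=0$. For every available score vector $w$,

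$$\mathcal C(0,p)-\mathcal C(w,p)\le tM\,\mathrm{osc}(w)-\tfrac\alpha2\,\mathrm{osc}(w)^2\le\frac{M^2t^2}{2\alpha}.$$

Taking $t=c_1\sqrt\epsilon$ with $c_1=\min\{2/n,\sqrt{2\alpha}/M\}$ proves the claim.

*Step 2: linear functionals give distributions.* Let $h\in\mathcal H_S$, let $d(x)=e_{a(x)}-e_{b(x)}$ be a tie direction, and let $\|\nu\|_*=1$. Put

$$\eta=\max_{g\in\mathcal H_S}\langle\nu,g-h\rangle\ge0.$$

Give each input the mass $\mu(x)=\frac12\|\nu(x)\|_1$. Where $\mu(x)>0$, use (5) to choose $p(x)$ with

$$-\nabla\mathcal C(h(x),p(x))=m\,\nu(x)/\mu(x).$$

Convexity of the loss gives $\Delta_\ell(h)\le m\eta$. By (6),

$$\mathcal E(h)\ge\sum_x\mu(x)\big(p_{a(x)}(x)-p_{b(x)}(x)\big)_+\ge\frac m{2M}\langle\nu,d\rangle.$$

Since $\Gamma$ is concave, non-negative and non-decreasing,

$$\langle\nu,d\rangle\le\frac{2M}m\Gamma(m\eta)\le\frac{2M}m\,\Gamma(\epsilon)\Big(1+\frac{m\eta}\epsilon\Big).\tag{8}$$

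*Step 3: duality.* Put $c_2=\min\{c_1,1/(2M)\}$ and $\tau=c_2\epsilon/\Gamma(\epsilon)$. If $\mathrm{dist}(h+\tau d,\mathcal H_S)$ is positive, it equals the maximum of $\tau\langle\nu,d\rangle-\eta$ over $\|\nu\|_*=1$. Since $2M\tau\Gamma(\epsilon)\le\epsilon$, (8) yields

$$\rho(\tau)\le\frac{2M}m\,\tau\,\Gamma(\epsilon).$$

By Step 1, $\tau\le\sqrt\epsilon\le\min\{1,\Gamma(\epsilon)/c_1\}$. Therefore

$$\Gamma_\rho(\epsilon)\le\frac\epsilon\tau+\tau+\frac{\rho(\tau)}\tau\le\Big(\frac1{c_2}+\frac1{c_1}+\frac{2M}m\Big)\Gamma(\epsilon).$$

The case $\epsilon=0$ follows by continuity. The characterization follows from the two bounds and $\Gamma_\rho(0)=\lim_{\tau\downarrow0}\rho(\tau)/\tau$. ∎

## B Proof of the characterization for networks (Theorem 7)

**Sufficiency.** Under the stated condition, $\mathcal H_\Theta$ consists of all measurable maps into a ball. Example A and Theorem 3 apply. In the proof of the upper bound, $h(x)\cdot d(x)\le0$, so the pointwise radial projection of $h+\tau d$ onto the ball lies within $\sqrt2\tau^2/r$ of it. This projection is measurable. Taking it as $g$ gives the upper bound for all distributions.

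**Necessity.** By Theorem 3, the modulus is $o(\tau)$, so Lemma 4 applies. Take $|S|=n$. Since $\mathcal H_S$ has non-empty interior, some $K_{\theta_1}$ contains $n$ affinely independent points and is full-dimensional in $E$.

Every $K_{\theta}$ lies in an ellipsoid of the family that is maximal for inclusion. To see this, maximize the spherical average of the support function over the compact set of heads whose ellipsoid contains $K_\theta$.

Let $K$ be a full-dimensional maximal ellipsoid. We show that it is a centered ball.

*Step 1: lowering the top score stays in $K$.* Let $v\in K$ have a unique top coordinate $j$. Let $v'=v+\lambda(e_k-e_j)$, with $\lambda>0$ small enough that $j$ remains on top.

Given a finite $F\subset K$, choose a hypothesis that takes the values in $F$, and the value $v$ at one further input. Part 2 of Lemma 4, applied at that input, shows that $F\cup\{v'\}$ lies in some $K_\theta$. By compactness of $\Theta$, so does $K\cup\{v'\}$. Maximality gives $v'\in K$.

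It follows that if $v\in\partial K$ has a unique top coordinate $j$, then its outer normal $\nu$ satisfies $j\in\mathsf{top}(\nu)$.

*Step 2: $K$ is a centered ball.* The boundary point of $K$ with outer normal $\nu\ne0$ is

$$v(\nu)=c+\frac{A\nu}{\sqrt{\nu^\top A\nu}},$$

where $c$ is the center and $A$ is positive definite on $E$. This map is a homeomorphism from the unit sphere onto $\partial K$, and points with a unique top coordinate are dense in $\partial K$.

By Step 1 and continuity, $\mathsf{top}(\nu)=\{a\}$ implies $a\in\mathsf{top}(v(\nu))$. By continuity again, $\mathsf{top}(\nu)\subset\mathsf{top}(v(\nu))$ for all $\nu\ne0$.

Fix $d=e_a-e_b\neq0$ and let $V=E\cap d^\perp$. Then $d\cdot v(\nu)=0$ on the non-empty open subset of $V$ where $\mathsf{top}(\nu)=\{a,b\}$.

If $n\ge4$, the set $V\setminus\{0\}$ is connected, so the analytic function $d\cdot v(\nu)$ vanishes on all of it. Comparing $\nu$ and $-\nu$ gives $d\cdot c=0$ and $d\cdot A\nu=0$ on $V$. If $n=3$ and $c=0$, the same conclusion follows by linearity.

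Hence $c=0$, and every $e_a-e_b$ is an eigenvector of $A$. The vectors $e_1-e_b$, $b\neq1$, span $E$ and are pairwise non-orthogonal, so they share one eigenvalue. Thus $K$ is a centered ball.

*Step 3: this ball contains every $K_\theta$.* Centered balls are nested, so there is only one full-dimensional maximal ellipsoid. It contains every full-dimensional $K_\theta$. For arbitrary $\theta$ and $\lambda\in(0,1]$, the ellipsoid of $(1-\lambda)\theta+\lambda\theta_1$ is full-dimensional. Letting $\lambda\to0$ completes the proof. ∎

## C Proof of the optimal scale (Theorem 8)

Let $\mathcal G$ be the set of allowed Gram matrices. For both heads, $\mathcal G$ is compact, convex and permutation invariant, and it contains $s^2I$. Each $G\in\mathcal G$ has $\operatorname{tr}G\le ns^2$. Whether a positive semidefinite matrix belongs to $\mathcal G$ depends only on its diagonal.

Put $u=n\delta^2$ and $\Lambda=\log(u+1/u)\ge\log2$.

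### C.1 Upper bound

The hypothesis set is convex and, up to centering, contains every measurable map into the Euclidean ball of radius $s$ in $\mathbb R^n$.

For $m>0$, define $f(x)_y=\log(1+m\,p_y(x))$. Its softmax is $(1+mp_y)/(n+m)$, whose Kullback–Leibler divergence from $p$ is at most $A=\log(1+n/m)$. Hence

$$\mathcal R_\ell(f)\le\mathcal R_\ell^*(\mathcal H)+A.$$

Suppose that $\|f(x)\|_2\le s/2$ for all $x$. Let $d$ be as in the upper bound of Appendix A.2. For $\tau>0$, choose $\lambda\in(0,1)$ with $\lambda/(1-\lambda)=2\sqrt2\,\tau/s$. Then

$$g=(1-\lambda)(h+\tau d)+\lambda f=(1-\lambda)h+\lambda\Big(f+\frac{s}{2\sqrt2}\,d\Big)\in\mathcal H.$$

Convexity and (7) give

$$\mathcal R_\ell^*(\mathcal H)\le(1-\lambda)\big(\mathcal R_\ell(h)-\tau\mathcal E(h)+\tau^2/2\big)+\lambda\big(\mathcal R_\ell^*(\mathcal H)+A\big).$$

Rearranging and optimizing over $\tau$ yields

$$\mathcal E(h)\le\sqrt{2\Delta_\ell(h)}+2\sqrt2\,A/s.$$

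It remains to choose $m$.

*Case $u\ge1$.* Take $m=s^2/4$. Since $\log^2(1+a)\le a$ for $a\geq0$, we have $\|f\|_2^2\le m$. From $s\ge6\Lambda/\delta\ge2/\delta$, we get $A\le\log(1+u)\le2\Lambda$. Thus $2\sqrt2A/s\le\delta$.

*Case $u<1$.* Here $s\ge6\Lambda\sqrt n\ge4\sqrt n$. Take

$$m=n\big(e^{s/(2\sqrt n)}-e\big)\ge\tfrac n2\,e^{s/(2\sqrt n)}.$$

Concavity of $\log^2$ on $[e,\infty)$ gives $\|f\|_2^2\le n\log^2(e+m/n)=s^2/4$. Also $A\le n/m\le2e^{-3\Lambda}\le\sqrt u/2$. Again $2\sqrt2A/s\le\delta$. ∎

### C.2 Lower bound

**The distribution.** Group $2N\le n$ labels into pairs $(a,+),(a,-)$, for $a=1,\dots,N$. All other labels have probability zero. Let $q$ be a probability vector on the pairs with $q_1\ge\frac12$. The values of $N$ and $q$ are chosen in Step 3. Define

$$p_{(1,\pm)}=q_1/2\pm\delta,\qquad p_{(a,\pm)}=q_a/2\quad(a\ge2).$$

Let $\mathbb G$ be the group generated by swaps within pairs and permutations of the pairs. Take the uniform distribution on distinct inputs $x_\pi$, $\pi\in\mathbb G$, and set $p(x_\pi)=\pi p$. The classes are balanced when $2N=n$.

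On centered scores, the risk is strictly convex and the feasible set is compact and convex. Both are invariant under the simultaneous action of $\mathbb G$ on inputs and labels. The minimizer is therefore unique and has the form $h(x_\pi)=\pi v$.

The set of $G\in\mathcal G$ whose ellipsoid $K_G$ contains all the $\pi v$ is convex and invariant. By averaging, fix a $\mathbb G$-invariant $G$ in this set. Put $\nu=p-\mathrm{softmax}(v)$, and let $\sigma_a$ be the mass that $\mathrm{softmax}(v)$ gives to pair $a$.

Steps 1 and 2 prove the theorem under the condition

$$\|q-\sigma\|_2>2\delta.\tag{9}$$

Step 3 verifies this condition.

**Step 1: the two labels in each pair merge.** For invariant $G'\in\mathcal G$ and $v'\in K_{G'}$, the map $x_\pi\mapsto\pi v'$ is feasible. First-order optimality gives $\nu\cdot v'\le\nu\cdot v$. Hence

$$\sqrt{\nu^\top G'\nu}\le\nu\cdot v=\sqrt{\nu^\top G\nu}.\tag{10}$$

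By (9), $\nu\ne0$. Taking $G'=s^2I$ shows that $\nu\cdot v>0$. Since $v$ maximizes $\nu\cdot v'$ over $K_G$, we get $v=PG\nu/(\nu\cdot v)$.

Let $d_a=e_{(a,+)}-e_{(a,-)}$ and $f_a=e_{(a,+)}+e_{(a,-)}$. Let $Q_-$ and $Q_+$ be the orthogonal projections onto the spans of the $d_a$ and of the $f_a$. Invariance gives $Gd_a=\gamma d_a$, with a common $\gamma\ge0$. Thus

$$d_a\cdot v=\gamma\,\frac{d_a\cdot\nu}{\nu\cdot v}.$$

It follows that $d_a\cdot\mathrm{softmax}(v)$ and $d_a\cdot\nu$ never have opposite signs. Their sum is $d_a\cdot p$, so $|d_a\cdot\nu|\le|d_a\cdot p|$. With (9), this gives

$$\|Q_-\nu\|_2^2\le2\delta^2<\tfrac12\|q-\sigma\|_2^2=\|Q_+\nu\|_2^2.$$

The matrix $G'=G+\gamma(Q_+-Q_-)$ is positive semidefinite and invariant, and it has the same diagonal as $G$. If $\gamma>0$, it violates (10). Therefore $\gamma=0$, and $v$ is constant on each pair.

**Step 2: the features merge.** Let $(W,z)$ be any minimizer, and let $\omega$ be the swap within the first pair. By optimality, $z(x_\pi)$ maximizes $z'\mapsto(\pi\nu)\cdot Wz'$ over the unit ball. The maximum is $\nu\cdot v>0$, so the maximizer is unique.

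Since $\omega v=v$, the vector $z(x_{\pi\omega})$ attains the same value. Hence $z(x_{\pi\omega})=z(x_\pi)$.

A classifier based on $z$ must give the same label to these two inputs. Its average accuracy on them is at most $q_1/2$, whereas the Bayes accuracy is $q_1/2+\delta$. Its excess error is therefore at least $\delta$.

**Step 3: verification of (9).** In the first two cases below, take $N=\lfloor n/2\rfloor$. Put $q_1=\frac12$, give mass $1/(2k)$ to each of $k$ further pairs, and give no mass to the rest. The choices will satisfy $k\ge1$, $2k+1\le N$ and $N\ge4$.

Let $V$ be the space of zero-sum vectors supported on the paired labels. It is the orthogonal sum of the span of the $d_a$ and the span of the $f_a-f_{a'}$. These have dimensions $N$ and $N-1$, and the invariant matrix $G$ acts as a scalar on each. Both scalars are at most $ns^2/(N-1)\le3s^2$.

Let $w$ be the orthogonal projection of $v$ onto $V$. From $\|w\|_2^2=w\cdot v\le\sqrt{w^\top Gw}$, we get $\|w\|_2^2\le3s^2$. On paired labels, $\mathrm{softmax}(v)_y=\kappa e^{w_y}$ for a constant $\kappa$. Jensen's inequality gives $2\kappa\le1/N$.

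Put $B=s\sqrt{6/k}$, and call a pair *typical* if both of its coordinates in $w$ lie in $[-B,B]$. At most $k/2$ pairs are not typical. Each typical pair satisfies

$$2\kappa e^{-B}\le\sigma_a\le2\kappa e^B.$$

If $2\kappa e^B\le1/(4k)$, at least $k/2$ pairs of mass $1/(2k)$ have $q_a-\sigma_a\ge1/(4k)$. Otherwise, at least $k/2$ pairs of mass zero have $\sigma_a\ge e^{-2B}/(4k)$. The first alternative holds whenever $e^B\le N/(4k)$. Therefore

$$\|q-\sigma\|_2\ge\frac{e^{-2B}}{\sqrt{32k}}\quad\text{always},\qquad\|q-\sigma\|_2\ge\frac1{\sqrt{32k}}\quad\text{if }e^B\le\frac N{4k}.\tag{11}$$

*Case $u\ge1$, with $\delta\le1/15$ and $s\le\Lambda/(49\delta)$.* Take $k=\lfloor1/(200\delta^2)\rfloor$. Then $k\geq1$ and $1/(400\delta^2)\le k\le n/200$. Hence $B\le49s\delta\le\Lambda$. Since $N\ge n/3$,

$$\frac N{4k}\ge\frac{200u}{12}\ge u+\frac1u\ge e^B.$$

By (11), $\|q-\sigma\|_2\ge2.5\,\delta$.

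*Case $u<1$ and $n\ge1000$.* Take $k=\lfloor n/1000\rfloor\ge n/2000$. Then $B\le110\,s/\sqrt n\le\Lambda/4$, so $e^{-2B}\ge\sqrt{u/2}$. By (11),

$$\|q-\sigma\|_2\ge\delta\sqrt{1000/64}>2\delta.$$

*Case $u<1$ and $3\le n<1000$.* Take instead $N=1$ and $q_1=1$. We have $\|v\|_2\le s\sqrt n$ and $\Lambda\le2\log(1/\delta)$. Thus

$$\mathrm{osc}(v)\le s\sqrt{2n}\le\tfrac12\log(1/\delta).$$

At least one label is unpaired, and its softmax probability is at least $e^{-\mathrm{osc}(v)}/n$. Since $\delta\le10^{-7}$,

$$\|q-\sigma\|_2=1-\sigma_1\ge\sqrt\delta/1000>2\delta.$$

This proves (9) in every case. ∎
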